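# Smoothed Online Learning with a Base Measure Chosen in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** In smoothed online learning, each instance is drawn from a distribution with density at most $1/\sigma$ with respect to a base measure. The learner does not need to know this measure, but existing guarantees require that it be fixed before the game starts. We remove this requirement. For classes of VC dimension $d$, a proper algorithm H-Cover has regret $\tilde O(\sqrt{dT/\sigma^\star})$ against *every* adaptive adversary. Here $\sigma^\star$ is the smoothness of the distributions actually played, relative to the best base measure in hindsight.

The regret is in fact bounded by a finer quantity, the *Ulam number* of these distributions, which for $d=1$ is essentially the length of a longest increasing subsequence. The same quantity gives a uniform law of large numbers for arbitrarily dependent data. Matching lower bounds determine the minimax regret, up to a factor $O(\ln^2T)$, under every history-dependent constraint that is closed under relabeling and deleting instances. They also show that a form of smoothness in hindsight is necessary for learning under such constraints. The regret bounds extend to regression.

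## 1 Introduction

In online prediction, a learner receives instances $x_1,\ldots,x_T$ one at a time, makes a prediction for each, and competes with the best function of a class $\mathcal F$. What it can achieve depends on how the instances are generated. For i.i.d. instances, finite VC dimension is enough [VC71]. For arbitrary instances one needs finite Littlestone dimension [Lit88, BPS09], which excludes even thresholds on $[0,1]$. Uniform laws of large numbers show the same gap [RST15].

**Smoothed online learning.** The smoothed model [RST11] lies between these cases. The conditional law $\mu_t$ of $x_t$ is chosen adaptively, subject to $\mu_t\le\mu/\sigma$ for a base measure $\mu$. If $\mu$ is known, the regret depends logarithmically on $1/\sigma$ [BDGR22, HRS24]. For unknown $\mu$, [BRS24] analyzed the well-specified case. Blanchard [Bla25] then solved the agnostic case, where the optimal regret is $\tilde\Theta(\sqrt{dT/\sigma})$. Later work obtained adaptive regret in regression [CY26, VBRS26] and oracle-efficient algorithms [VBRS26].

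**Base measures chosen in hindsight.** These results all need $\mu$ to exist before the first round. This excludes simple environments that react to the learner. Suppose that in each round a fraction $\epsilon$ of a population is replaced, so that $\mu_t=(1-\epsilon)\mu_{t-1}+\epsilon\lambda_t$, where $\lambda_t$ is an arbitrary response to the history. No fixed measure dominates all the distributions that might occur. Those that do occur are dominated by $\mu_1+\epsilon\sum_t\lambda_t$, which has mass at most $1+\epsilon T$.

Existing characterizations of learnability [BK25, BSR26] do not cover this example, because their adversary picks from a fixed family of distributions. The closest precedent is [WGS23], which obtains regret $\tilde O(\sqrt{dTr})$ when the $\mu_t$ take at most $r$ values along each trajectory. We therefore ask:

> *Does the base measure need to exist in advance? Which conditions on the distributions actually played make every VC class learnable, and at what rate?*

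**Contributions.** We attach a number $U_d(\boldsymbol\mu)$ to every sequence $\boldsymbol\mu=(\mu_1,\ldots,\mu_T)$ and prove the following.

- With no assumption on the adversary, H-Cover has regret $\tilde O(\mathbb E\,U_d(\boldsymbol\mu))$ (Theorem 2). Hence the rate of [Bla25] holds when the base measure is chosen after the game.
- Every adapted process satisfies a uniform law of large numbers with the same bound (Theorem 3).
- Both bounds are attained on a relabeled and thinned copy of any given sequence (Theorem 4).
- Up to a logarithm, $U_d$ is the least cost of dominating the sequence, epoch by epoch, by one measure (Theorem 5).

Together these give the characterization in Corollary 6. Theorem 8 treats regression. The results are statistical, and H-Cover is not computationally efficient.

## 2 Preliminaries

**Formal setup.** Let $\mathcal X$ be a standard Borel space and $\mathcal F$ a class of measurable functions $\mathcal X\to[0,1]$. We take $\mathcal F$ countable to avoid measurability issues. Fix $T\ge2$ and let $\mathcal H_t$ be the history after round $t$. Round $t$ proceeds as follows.

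1. The adversary chooses a measure $\mu_t$ of mass at most 1, depending on $\mathcal H_{t-1}$. An instance is drawn with $\mathbb P(x_t\in A\mid\mathcal H_{t-1})=\mu_t(A)$. With the remaining probability the round is *idle* and nothing happens.
2. The adversary chooses a 1-Lipschitz loss $\ell_t:[0,1]\to[0,1]$.
3. The learner sees $x_t$, predicts $\hat y_t$, and then sees $\ell_t$.

The usual protocol is the case without idle rounds. Terms involving $x_t$ or $\ell_t$ are zero on idle rounds. We study the adaptive regret
$$\mathrm{Reg}=\sum_t\ell_t(\hat y_t)-\inf_{f\in\mathcal F}\sum_t\ell_t(f(x_t)).$$
A learner is *proper* if it predicts with a function of $\mathcal F$ chosen before seeing $x_t$. An adversary is *oblivious* if it fixes $\boldsymbol\mu$ in advance.

We write $\|\nu\|$ for the mass of a measure, $\nu(a)=\int a\,d\nu$, and $\mu_I=\sum_{t\in I}\mu_t$. The smallest measure dominating $\nu_1,\ldots,\nu_n$ is denoted $\bigvee_i\nu_i$.

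**Definition 1 (Smoothness in hindsight).** Let $\sigma^\star(\boldsymbol\mu)=1/\|\bigvee_t\mu_t\|$. This is the largest $\sigma$ such that some probability measure $\mu$ satisfies $\mu_t\le\mu/\sigma$ for all $t$.

**Definition 2 (Ulam number).** A *staircase* consists of disjoint intervals $I_1<\dots<I_K$ of $[T]$ and measurable functions $a_1,\ldots,a_K\ge0$ with $\sum_ia_i\le1$. Its *loads* are $n_i=\mu_{I_i}(a_i)$. For real $d\ge1$, let
$$U_d(\boldsymbol\mu)=\sup_{\text{staircases}}\ \sum_i\min(d,n_i).$$

Thus each epoch is given its own region of the space, and earns the expected number of its instances in that region, up to $d$. The definition is a time-ordered relative of the fragmentation number of [BSR26]. It also resembles the variational formula for increasing subsequences in [DZ95].

**Definition 3 (Reductions and models).** A sequence $\boldsymbol\mu'$, possibly on another space, is a *reduction* of $\boldsymbol\mu$ if some Markov kernel $\kappa$ satisfies $\mu'_t\le\kappa\mu_t$ for all $t$. A *model* $\mathfrak M$ is a collection of sequences closed under reductions. An adversary *obeys* $\mathfrak M$ if its realized sequence lies in $\mathfrak M$ almost surely.

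The kernel relabels instances, and the inequality allows the adversary to delete some of them. For example, $\{\boldsymbol\mu:\sigma^\star(\boldsymbol\mu)\ge\sigma\}$ is a model.

**Complexity of the function class and prior results.** Let $\mathcal N(\mathcal F;\gamma,S)$ be the size of a smallest subset of $\mathcal F$ that approximates every $f\in\mathcal F$ within $\gamma$ at all points of $S$. Call an integer $d\ge1$ a *covering dimension at scale $\gamma$* if
$$\mathcal N(\mathcal F;\gamma,S)\le T^{14d}\qquad\text{whenever }|S|<T^{14}.$$
For a binary class, the Sauer–Shelah bound $(|S|+1)^d$ shows that the VC dimension $d\ge 1$ is a covering dimension at scale 0.

For a real-valued class, let $d(\gamma)=\max(1,\mathsf{fat}_{\mathcal F}(\gamma))$, where $\mathsf{fat}$ is the fat-shattering dimension. By [ABCH97, Lemma 3.5],
$$\ln\mathcal N(\mathcal F;\gamma,S)\lesssim d(\gamma/8)\ln^2(2|S|/\gamma).\tag{1}$$

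Our starting point is the following result.

**Theorem 1 ([Bla25]).** *Let $\mathcal F$ be binary with VC dimension $d$. If $\mu_t\le\mu/\sigma$ for an unknown probability measure $\mu$ fixed in advance, the proper algorithm R-Cover has $\mathbb E\,\mathrm{Reg}\lesssim\ln^{5/2}T\sqrt{dT/\sigma}$.*

**Further notation.** The symbol $\lesssim$ hides universal constants, and $\tilde O$ hides powers of $\ln T$. In the upper bounds we append idle rounds so that $T\ge4$ is a power of two. We set $L=1+\log_2T$ and abbreviate $U_d(\boldsymbol\mu)$ to $U_d$.

## 3 Main results

We start with classification. The first two theorems place no restriction on the adversary.

**Theorem 2.** *Let $\mathcal F$ be binary with VC dimension $d\ge1$. H-Cover is proper, takes only $\mathcal F$ and $T$ as input, and against every adversary satisfies*
$$\mathbb E\,\mathrm{Reg}\lesssim\ln^2T\,\big(1+\mathbb E\,U_d(\boldsymbol\mu)\big).$$
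*The bound also holds if the instances are generated first, with conditional laws $\boldsymbol\mu$, and the adversary inspects all of them before deleting any subset and choosing the losses.*

We always have $U_d\le\sqrt{dT/\sigma^\star}$ (Lemma 13). Theorem 2 therefore recovers the guarantee of Theorem 1, with a smaller logarithmic factor, for a base measure chosen in hindsight. Further cases are listed below. Each condition concerns only the realized trajectory.

| Condition | Bound on $U_d$ |
|---|---|
| $\mu_t\le\mu/\sigma_t$ after removing mass $\epsilon_t$ | $\sqrt{d\sum_t1/\sigma_t}+\sum_t\epsilon_t$ |
| Total drift $\sum_{t\ge2}\Vert(\mu_t-\mu_{t-1})_+\Vert\le V$ | $\sqrt{dT(1+V)}$ |
| The $\mu_t$ span a space of dimension $r$ | $\sqrt{dTr}$ |
| The sequence has period $r$ | $2\sqrt{dT}+r$ |

The same quantity extends the Vapnik–Chervonenkis theorem to dependent data.

**Theorem 3.** *For every binary class of VC dimension $d\ge1$ and every adapted process,*
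$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_t\big(f(x_t)-\mu_t(f)\big)\Big|\lesssim\ln^{3/2}T\,\big(1+\mathbb E\,U_d(\boldsymbol\mu)\big).$$

For the lower bounds, let $\mathcal F_d$ consist of the functions $(j,x)\mapsto\mathbb 1[x\ge\theta_j]$ on $[d]\times[0,1]$, with $\theta$ rational. Its VC dimension is $d$.

**Theorem 4.** *Fix any sequence $\boldsymbol\mu$ and any integer $d\ge1$.*

*(i) For every learner there are a fixed reduction $\boldsymbol\mu'$ of $\boldsymbol\mu$ and $f^\star\in\mathcal F_d$ such that $\mathbb E\sum_t|\hat y_t-f^\star(x_t)|\ge U_d(\boldsymbol\mu)/6$. This holds even if the learner is told $\mu_t'$ before round $t$.*

*(ii) Some adaptive adversary always realizes a reduction of $\boldsymbol\mu$ and makes the left side of Theorem 3 at least $U_d(\boldsymbol\mu)/6$ for $\mathcal F_d$.*

*For $d=1$, both claims hold for every class of infinite Littlestone dimension.*

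We next give two other descriptions of $U_d$. Define the *smoothing cost*
$$S_d(\boldsymbol\mu)=\min\Big\{(K-1)d+\Big\|\bigvee_{i\le K}\mu_{I_i}\Big\|\Big\},$$
where the minimum is over partitions of $[T]$ into intervals $I_1,\ldots,I_K$. One pays $d$ per cut, plus the mass of a base measure that dominates every epoch.

Let $\mathrm{LIS}(\boldsymbol\mu)$ be the supremum, over kernels $\kappa$ into $\mathbb R$, of the expected length of the longest strictly increasing subsequence of independent draws from $\kappa\mu_1,\ldots,\kappa\mu_T$. For identical distributions this is the subject of Ulam's problem, which explains our terminology.

**Theorem 5.** *For every $\boldsymbol\mu$ and $d\ge1$,*
$$U_d\le S_d\le\big(1+6\ln(1+4T)\big)U_d\qquad\text{and}\qquad U_1/2\le\mathrm{LIS}\le3S_1+6.$$

Theorems 2–4 immediately give the following characterization.

**Corollary 6.** *Let $\mathfrak M$ be any model and $U=\sup_{\boldsymbol\mu\in\mathfrak M}U_d(\boldsymbol\mu)$. In the worst case over classes of VC dimension $d$, each of the following lies between $U/6$ and $C\ln^2T\,(1+U)$, for a universal $C$:*

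1. *the minimax regret against adaptive adversaries obeying $\mathfrak M$;*
2. *the minimax number of mistakes against oblivious, realizable adversaries obeying $\mathfrak M$ that announce each $\mu_t$;*
3. *the largest expected uniform deviation of a process obeying $\mathfrak M$.*

By Theorem 5, if a model allows regret $R$, then each of its sequences can be cut in $\tilde O(R/d)$ places so that one measure of mass $\tilde O(R)$ dominates all epochs. In this sense smoothness in hindsight is necessary as well as sufficient. For thresholds, the minimax regret of every model is its longest increasing subsequence, up to logarithmic factors.

Corollary 6 says that adaptivity costs only logarithmic factors. This can fail completely without closure under deletions.

**Proposition 7.** *Let $T=n+n^2$ with $n\ge2$, and consider the constraint $\mu_{(n,T]}\le2n\,\mu_{(0,n]}$, which is preserved by relabeling. Against oblivious adversaries, every class of VC dimension $d$ admits regret $O(d\sqrt T\ln T)$. Against adaptive adversaries, some class of VC dimension at most 2 forces regret $n^2/4$.*

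We finally turn to regression.

**Theorem 8.** *Suppose that $\mathcal F$ has finite fat-shattering dimension at every scale. An improper version of H-Cover satisfies, against every adversary,*
$$\mathbb E\,\mathrm{Reg}\lesssim\ln^3T\,\Big(1+\mathbb E\int_0^1U_{d(\gamma)}(\boldsymbol\mu)\,d\gamma\Big).$$

For every model and every profile $d(\cdot)$, this is optimal up to logarithms over classes with that profile. Indeed, Theorem 4 applied to $2\gamma\mathcal F_{d(\gamma)}$ gives regret $\gamma U_{d(\gamma)}/3$ for $\gamma\le1/2$. Since $U_d\le T$, the integral is at most $1+O(\ln T)\sup_{\gamma\le1/2}\gamma U_{d(\gamma)}$.

If $d(\gamma)\lesssim\gamma^{-p}$ and $\sigma^\star\ge\sigma$, the bound is $\tilde O(\sqrt{T/\sigma})$ for $p\le2$ and $\tilde O(T(\sigma T)^{-1/p})$ for $p>2$. For a fixed base measure, the bounds of [Bla25, VBRS26] have order $T^{1-1/(2p+2)}/\sqrt\sigma$.

### 3.1 Construction of the experts

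Fix a scale $\gamma\ge0$ with covering dimension $d$. For each sequence of at most $T$ instances, fix a $\gamma$-cover listed as $T^{14d}$ functions, with repetitions if needed.

An *expert* is a list $(s_1,r_1),\ldots,(s_n,r_n)$ with $n\ge0$, $1\le s_1<\dots<s_n\le T$ and $r_i\in[T^{14d}]$. It starts with a fixed $f_0\in\mathcal F$. After round $s_i$ it switches to the $r_i$-th function in the cover of the instances seen so far. We write $e(t)$ for its prediction. This combines the empirical covers of [Bla25] with the update-time experts of [BPS09].

We use the prior $\pi(e)\propto T^{-18dn}$. There are at most $T^{15dn}$ experts with $n$ switches, so
$$\ln(1/\pi(e))\le18dn\ln T+2T^{-3}.\tag{2}$$

### 3.2 Learning with expert advice

We aggregate the experts with a nested form of Prod [CMS07]. The use of a hierarchy of learning rates follows algorithmic chaining [CL99, GG15].

Fix a depth $P$, rates $\eta_j=2^j/(4T)$, and an arbitrary expert $e_0$. Extend $\ell_t$ to $\mathbb R$ by projecting its argument onto $[0,1]$. For a path of experts $(e_1,\ldots,e_P)$, put $y_{0,t}=e_0(t)$. Obtain $y_{j,t}$ by adding to $y_{j-1,t}$ the difference $e_j(t)-e_{j-1}(t)$, clipped to $[-1/(4\eta_j),1/(4\eta_j)]$. With $\delta_{j,t}=\ell_t(y_{j-1,t})-\ell_t(y_{j,t})$, define
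$$V_P^t(e_1,\ldots,e_P)=\sum_{s\le t}\sum_{j=1}^P\frac{\ln(1+2\eta_j\delta_{j,s})}{2\eta_j},\qquad V_{j-1}^t(e_{<j})=\frac1{\eta_j}\ln\sum_{e_j}\pi(e_j)\exp\big(\eta_jV_j^t(e_{\le j})\big).$$
In round $t$, the algorithm draws $e_1,\ldots,e_P$ in order, choosing $e_j$ with probability $\pi(e_j)\exp(\eta_j(V_j^{t-1}-V_{j-1}^{t-1}))$. It predicts the projection of $y_{P,t}$ onto $[0,1]$. Let $\bar\ell_t$ be its loss averaged over this draw.

**Lemma 9.** *Let $\varphi_\eta(v)=\min(2\eta v^2,|v|)$. For all instances, all losses and every path,*
$$\sum_t\big(\bar\ell_t-\ell_t(e_P(t))\big)\le\sum_{j=1}^P\Big[\frac1{\eta_j}\ln\frac1{\pi(e_j)}+\sum_t\varphi_{\eta_j}\big(e_j(t)-e_{j-1}(t)\big)\Big].$$

For classification, **H-Cover** is this algorithm with $\gamma=0$ and $P=\log_2T$. All rates are then at most $1/4$, so nothing is clipped. The prediction is $e_P(t)$, and the algorithm is proper.

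## 4 Technical overview

**Why a fixed cover is not available.** Earlier analyses approximate $\mathcal F$ by one finite cover under the base measure. This gives uniform deviations that grow only logarithmically in $1/\sigma$ [HRS24].

That conclusion is false in hindsight. Play $1/\sigma$ mutually singular distributions for $\sigma T$ rounds each. Lemma 13 and Theorem 4(ii) then yield a process with $\sigma^\star\ge\sigma$ and deviations of order $\min(T,\sqrt{dT/\sigma})$.

**Errors reveal arrival times.** Consider $K$ epochs. In epoch $i$, predict with a function $h_i$ that agrees with the comparator $f$ on all earlier instances, and let $E_i=\{h_i\ne f\}$. An error in epoch $i$ lies in
$$A_i=E_i\setminus\bigcup_{i'>i}E_{i'}.$$
These sets are disjoint, so they form a staircase. If counts were uniformly bounded by loads, the Ulam number would bound the number of errors.

**Sorting mass by age.** To obtain such a bound, we split each $\mu_t$ according to the dyadic scale at which its mass first appeared. Each piece lives on a dyadic interval of time, and has a base measure that is determined at the midpoint of that interval. Its smoothness may be as poor as $T^{-2}$, but this costs only a logarithm in a covering argument.

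Pieces of the same scale occupy nearly disjoint regions. Their staircases can therefore be joined, and we pay once per scale instead of once per piece.

## 5 Regret analysis

### 5.1 Decomposing the adversary

A *cell* of level $j$ is an interval $J=(\tau,\tau+2^j]\subseteq[T]$ with $\tau$ a multiple of $2^j$. There are $L$ levels and fewer than $2T$ cells.

**Lemma 10.** *For each $t$ there is a partition $(B_t^J)_{J\ni t}$ of $\mathcal X$, determined by $\mathcal H_{t-1}$, such that the measures $q_t^J=\mu_t(\cdot\cap B_t^J)$ have the following properties.*

*(a) If $J$ has positive level and midpoint $s$, then $q_t^J=0$ for $t\le s$, and $q_t^J\le\nu_J:=T\mu_{(0,s]}$ for $t>s$.*

*(b) On every trajectory, the cells of any one level have pairwise disjoint sets $R_J$ with $\sum_J\sum_{t\in J}q_t^J(\mathcal X\setminus R_J)\le1$.*

**Proof.** For $0<\tau<t$, let $W_{t,\tau}$ be the set where the density of $\mu_t$ exceeds $T$ times that of $\mu_{(0,\tau]}$. Both densities are taken with respect to $\mu_{(0,t]}$. Put $W_{t,0}=\mathcal X$. Then $\mu_{(0,\tau]}(W_{t,\tau})\le1/T$, and $\mu_t\le T\mu_{(0,\tau]}$ outside $W_{t,\tau}$.

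Place $x$ in $B_t^J$ for the smallest cell $J=(\tau,\tau+2^j]\ni t$ such that $x\in W_{t,\tau}$. The cell $[T]$ always qualifies.

For (a), the left half of $J$ has the same left endpoint as $J$, so $B_t^J=\emptyset$ for $t\le s$. For $t>s$, minimality makes $B_t^J$ disjoint from $W_{t,s}$.

For (b), let $\tilde R_J=\bigcup_{t\in J}B_t^J$. The rounds before $J$ give this set mass at most $|J|/T$. Let $R_J$ be $\tilde R_J$ minus the sets $\tilde R_{J'}$ of all later cells of the same level. These sets are disjoint, and the lost mass is at most
$$\sum_{J'}\sum_{J<J'}\mu_J(\tilde R_{J'})\le\sum_{J'}|J'|/T=1.\qquad\blacksquare$$

We say that round $t$ is *assigned* to $J$ if $x_t\in B_t^J$. Set $q_I^J=\sum_{t\in I\cap J}q_t^J$ and $w_J=\|q_J^J\|$.

Fix a scale $\gamma$ with covering dimension $d$, and let $D=41d\ln T$. Call $J$ *heavy* if $w_J\ge D$, and *light* otherwise. Cells of level 0 are light. The cells of one level, with the regions $R_J$, form a staircase. Lemma 10(b) therefore gives
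$$Q:=\sum_J\min(w_J,D)\le L(U_D+1).\tag{3}$$
In particular, there are at most $Q/D$ heavy cells.

### 5.2 Bounding the errors of an expert

A *$k$-chain* consists of sets of non-idle rounds $G_1<\dots<G_K$ and functions $f,h_1,\ldots,h_K\in\mathcal F$ such that:

- $|G_i|=k$ for $i<K$, and $1\le|G_K|\le k$;
- $|h_i(x_t)-f(x_t)|>21\gamma$ for $t\in G_i$;
- $|h_i(x_t)-f(x_t)|\le\gamma$ for $t\in G_1\cup\dots\cup G_{i-1}$.

Its *size* is $N=\sum_i|G_i|$. The following is our main estimate.

**Proposition 11.** *With probability $1-O(T^{-2})$, for every integer $k\ge2DL$, every $k$-chain has size at most $18L\,(U_{k/L}+1)$.*

**Proof.** *The good event.* For each cell $J$ of positive level, apply Lemma 15 to $\nu_J$. This gives a net $\mathcal F^J$ and a map $f\mapsto f^J\in\mathcal F^J$, both determined at the midpoint of $J$. If $d>T$, no cell is heavy and we need neither the nets nor (E2) and (E3) below. We claim that the following hold with probability $1-O(T^{-2})$.

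**(E1)** At most $4Q+2\ln T$ rounds are assigned to light cells.

**(E2)** For every $J$ of positive level and every $f$, fewer than $4d$ rounds assigned to $J$ have $|f(x_t)-f^J(x_t)|>5\gamma$.

**(E3)** Take any $J$ of positive level, any partition of $J$ into intervals $I_1<\dots<I_r$, any $g_0,\ldots,g_r\in\mathcal F^J$ and any $\mathcal K\subseteq[r]$. Put
$$E_i=\{|g_i-g_0|>11\gamma\},\qquad A_i=E_i\setminus\bigcup_{i'>i}E_{i'}.$$
Then the number of rounds assigned to $J$ with $t\in I_i$ and $x_t\in A_i$ for some $i\in\mathcal K$ is at most
$$2\sum_{i\in\mathcal K}q_{I_i}^J(A_i)+33dr\ln T.$$

For (E1), count the rounds $t$ assigned to a cell with $\|q^J_{(0,t-1]}\|<D$. These are visits to predictable sets of total mass at most $\sum_J\min(w_J,D+1)\le2Q$. They include all rounds assigned to light cells, so Lemma 14 with $\theta=1$ applies.

Property (E2) follows from Lemma 15 and a union bound over cells. For (E3), there are at most $T^{30dr}$ choices for a given $J$ and $r$. By Lemma 14, applied conditionally on the history at the midpoint, each fails with probability at most $T^{-33dr}$. Summing over $r$ and $J$ proves the claim.

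*From counts to loads.* Fix a $k$-chain and partition $[T]$ into intervals $I_i\supseteq G_i$. Let $r_J$ be the number of these intervals meeting $J$. Each of the $K-1$ cuts lies inside at most $L$ cells, so
$$D\sum_{J\text{ heavy}}r_J\le Q+DL(K-1)\le Q+N/2.\tag{4}$$
The last step uses $N\ge(K-1)k$ and $k\ge2DL$.

In a heavy cell $J$, form the disjoint sets $A_i^J$ of (E3) from $g_0=f^J$ and $g_i=h_i^J$, using only the indices $i$ for which $I_i$ meets $J$. For other indices put $A_i^J=\emptyset$. By (E2), at most $8dr_J$ rounds assigned to $J$ are exceptional for one of these $r_J+1$ functions.

Every other round $t\in G_i$ assigned to $J$ has $x_t\in A_i^J$. Indeed, passing to the net changes each difference by at most $10\gamma$. Hence $x_t\in E_i$, and $x_t\notin E_{i'}$ for $i'>i$.

Let $n_i=\sum_{J\text{ heavy}}q_{I_i}^J(A_i^J)$ and $\mathcal K=\{i:n_i\le k\}$. Use (E3) for the indices in $\mathcal K$, and $|G_i|\le k$ for the others. Since $8d+33d\ln T\le D$, (E1) and (4) give
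$$N\le2\sum_i\min(n_i,k)+5Q+2\ln T+N/2.\tag{5}$$

*Joining the staircases.* Define
$$a_i=\frac1L\sum_{J\text{ heavy}}\mathbb 1_{A_i^J\cap R_J}.$$
The sets $A_i^J$ are disjoint for fixed $J$, and the sets $R_J$ are disjoint within a level. Thus $\sum_ia_i\le1$, and $(I_i,a_i)$ is a staircase. Moreover,
$$L\,\mu_{I_i}(a_i)\ge n_i-\sum_Jq_{I_i}^J(\mathcal X\setminus R_J).$$
The subtracted terms sum over $i$ to at most $L$. Hence $\sum_i\min(n_i,k)\le L(U_{k/L}+1)$. Since $k/L\ge D$, (3) gives the same bound for $Q$. Substituting both into (5) finishes the proof. $\blacksquare$

**Lemma 12.** *On the event of Proposition 11, for every $f\in\mathcal F$ and $\alpha>0$ there is an expert $e$ with*
$$\ln\frac1{\pi(e)}\lesssim\alpha L(1+U_d)+T^{-3},\qquad\#\{t:|e(t)-f(x_t)|>21\gamma\}\lesssim\Big(L^{3/2}+\frac L\alpha\Big)(1+U_d).$$
*This remains true after any set of rounds is deleted.*

**Proof.** Take $k=\lceil\max(2DL,dL/\alpha^2)\rceil$, and call $t$ an error if $|e(t)-f(x_t)|>21\gamma$. After every $k$-th error, let $e$ switch to a cover element within $\gamma$ of $f$ on all instances seen so far.

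The errors, if there are any, form a $k$-chain of the original sequence, whether or not rounds were deleted. By Proposition 11 and Lemma 13(a), their number satisfies
$$N\le72\sqrt{kL/d}\,(1+U_d).$$
This gives the second claim. There are at most $N/k\le72\alpha(1+U_d)/d$ switches, so (2) gives the first. $\blacksquare$

### 5.3 Proof of Theorem 2

Work on the event of Proposition 11 with $\gamma=0$, and fix any $f\in\mathcal F$. Let $e_j$ be the expert of Lemma 12 for $\alpha=\eta_j$, and let $N_j$ be its number of errors.

For $j\ge2$, the experts $e_j$ and $e_{j-1}$ differ on at most $N_j+N_{j-1}$ rounds. For $j=1$, the sum over $t$ in Lemma 9 is at most $2\eta_1T=1$. The $j$-th bracket of Lemma 9 is therefore $O((L+\eta_jL^{3/2})(1+U_d))$.

Also $N_P\lesssim L^{3/2}(1+U_d)$ and $\sum_j\eta_j\le1/2$. Summing gives
$$\sum_t\big(\bar\ell_t-\ell_t(f(x_t))\big)\lesssim L^2(1+U_d)$$
simultaneously for all $f$, all losses and all deletions. The complement of the event contributes $O(1/T)$ to the expectation. Finally, $\mathbb E\,\ell_t(\hat y_t)=\mathbb E\,\bar\ell_t$, because the draw in round $t$ uses fresh randomness. $\blacksquare$

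### 5.4 Proof of Theorem 3

Take $\gamma=0$ and assume (E1) and (E2). Light cells contribute at most $5Q+2\ln T$ to the deviation, counting both their rounds and their mass.

Apply Lemma 14 with $\lambda=D$ to the sets $B_t^J\cap\{g=1\}$, for every cell of positive level, every $g\in\mathcal F^J$, and every $\theta=\pm1/n$ with $n\in[T]$. All these bounds hold with probability $1-O(T^{-2})$.

In a heavy cell, the choice $n=\lceil\sqrt{w_J/D}\rceil$ bounds the deviation of $g$ by $w_J/n+nD\le3\sqrt{Dw_J}$. By Lemma 15, replacing $f^J$ by $f$ changes it by at most $4d+1\le\sqrt{Dw_J}$.

The map $w\mapsto\min(w,\sqrt{Dw})$ is nondecreasing and 1-Lipschitz. Lemmas 10(b) and 13(a) thus give $\sum_J\sqrt{Dw_J}\le4U_D+1$ over the heavy cells of any one level. The total deviation is
$$O\big(L(1+U_D)\big)=O\big(L^{3/2}(1+U_d)\big).$$
The failure event contributes $O(1/T)$. $\blacksquare$

### 5.5 Regression: proof of Theorem 8

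Let $\gamma_l=2^{-l}$. By (1), for $1\le l\le\log_2T$ there is a covering dimension $d_l\lesssim L\,d(\gamma_l/8)$ at scale $\gamma_l$.

**The algorithm.** A *compound expert* $e$ consists of one expert $e^l$ at each scale, and has the product prior. In round $t$ it sets $u_0=0$ and lets $u_l$ be the projection of $e^l(t)$ onto $[u_{l-1}-21\gamma_{l-1},\,u_{l-1}+21\gamma_{l-1}]$. It predicts the last $u_l$. We run the algorithm of Section 3.2 on compound experts with $P=2\log_2T+2$, so that $\eta_P=T$.

**Accuracy.** Fix $f$, and say that scale $l$ errs at $t$ if $|e^l(t)-f(x_t)|>21\gamma_l$. If no scale up to $l$ errs, induction gives $|u_l-f(x_t)|\le21\gamma_l$, since each projection interval contains $f(x_t)$. If $l$ is the first scale that errs, summing the later moves gives $|e(t)-f(x_t)|\le126\gamma_l$. If none errs, the difference is at most $21/T$.

**Regret.** Assume the event of Proposition 11 at every scale, and put $\Lambda=\sum_l\gamma_l(1+U_{d_l})$. Build $e_j$ by applying Lemma 12 at scale $l$ with $\alpha=\eta_j\gamma_l$. Then $\eta_j^{-1}\ln(1/\pi(e_j))\lesssim L\Lambda$, and
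$$\sum_t\varphi_{\eta_j}(e_j(t)-f(x_t))\lesssim1+\sum_l\Big(L^{3/2}+\frac L{\eta_j\gamma_l}\Big)(1+U_{d_l})\min(\eta_j\gamma_l^2,\gamma_l)\lesssim L^{3/2}\Lambda.$$
We have $\varphi_{\eta_j}(u-v)\le4\varphi_{\eta_j}(u)+8\varphi_{\eta_{j-1}}(v)$. Each bracket in Lemma 9 is therefore $O(L^{3/2}\Lambda)$, with $j=1$ handled as before.

Since $|v|\le\varphi_T(v)+1/T$, we also have $\sum_t|e_P(t)-f(x_t)|\lesssim L^{3/2}\Lambda$. Hence $\sum_t(\bar\ell_t-\ell_t(f(x_t)))\lesssim L^{5/2}\Lambda$ for all $f$.

Lemma 13(a) and the monotonicity of $d(\cdot)$ give $\Lambda\lesssim\sqrt L\,(1+\int_0^1U_{d(\gamma)}d\gamma)$. Taking expectations as in Section 5.3 ends the proof. $\blacksquare$

## A Bounds on the Ulam number

**Lemma 13.** *(a) Every staircase satisfies $\sum_i\min(n_i,\sqrt{dn_i})\le4U_d$. Consequently $U_k\le4\sqrt{k/d}\,U_d$ for $k\ge d$.*

*(b) The bounds in the table of Section 3 hold. In particular, $U_d\le\sqrt{dT/\sigma^\star}$.*

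**Proof.** (a) Leave epochs with $n_i\le d$ unchanged. For another epoch, put $r=\lfloor\sqrt{n_i/d}\rfloor$ and cut it greedily into pieces with load in $[rd,rd+1)$. If there are $c$ complete pieces, then $r^2d\le n_i<(2c+1)rd$, so $c\ge r/2$.

Give $\min(c,r)$ of these pieces the function $a_i/r$. Each has load at least $d$, so together they earn at least $rd/2\ge\sqrt{dn_i}/4$. The consequence follows from $\min(n,k)\le\sqrt{k/d}\min(n,\sqrt{dn})$.

(b) Removing mass $\epsilon_t$ from each $\mu_t$ changes the value of a staircase by at most $\sum_t\epsilon_t$. If $\mu_t\le\mu/\sigma_t$, Cauchy–Schwarz gives
$$\sum_i\min(d,n_i)\le\sum_i\Big(d\,\mu(a_i)\sum_{t\in I_i}\sigma_t^{-1}\Big)^{1/2}\le\Big(d\sum_t\sigma_t^{-1}\Big)^{1/2}.$$
For drift, use $\bigvee_t\mu_t\le\mu_1+\sum_{t\ge2}(\mu_t-\mu_{t-1})_+$.

For dimension $r$, choose $r$ of the $\mu_t$ with maximal absolute determinant in their span. By Cramer's rule, every $\mu_t$ is a combination of them with coefficients in $[-1,1]$. It is therefore dominated by their sum.

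For period $r$, use $U_d\le S_d$ with epochs of length $r\lceil\sqrt{dT}/r\rceil$. $\blacksquare$

**Proof of Theorem 5.** Take an optimal partition for $S_d$, with $K$ epochs and envelope $\nu$. In any staircase, at most $K-1$ intervals straddle a cut, and each earns at most $d$. Every other interval has load at most $\nu(a_i)$. Hence $U_d\le S_d$.

For the converse, build epochs greedily from $\nu_0=0$. End $I_i$ as soon as $\|(\mu_{I_i}-\nu_{i-1})_+\|\ge d$, and set $\nu_i=\nu_{i-1}\vee\mu_{I_i}$. Suppose that $K$ epochs are completed. Each adds mass between $d$ and $d+1$. An unfinished epoch adds at most $\min(d,\|\mu_{[T]}\|)\le U_d$. Thus $S_d\le3Kd+U_d$.

If $K\ge1$, identify measures with their densities with respect to $\mu_{[T]}$, and define
$$c=\frac{\nu_K}{4K},\qquad a_i=\frac{\nu_i-\nu_{i-1}}{(\nu_i+c)\ln(1+4K)},$$
with $0/0=0$. Comparison with $\int du/u$ gives $\sum_ia_i\le1$. Wherever $a_i>0$ we have $\mu_{I_i}=\nu_i$, so
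$$\ln(1+4K)\,\mu_{I_i}(a_i)=\int(\nu_i-\nu_{i-1})\Big(1-\frac c{\nu_i+c}\Big)\ge d-\|c\|\ge d/2.$$
Therefore $Kd\le2\ln(1+4T)\,U_d$, which proves the first claim.

Next, given a staircase, map $x$ to $i$ with probability $a_i(x)$, and to 0 otherwise. Epoch $i$ produces the value $i$ with probability at least $1-e^{-n_i}\ge\min(1,n_i)/2$. Hence $\mathrm{LIS}\ge U_1/2$.

Finally, fix $\kappa$ and an optimal pair $(K,\nu)$ for $S_1$. Break ties between values at random, which cannot shorten the longest increasing subsequence. Split the values into $m=\lceil\|\nu\|\rceil$ ordered ranges of $\kappa\nu$-mass at most 1. Each box of the resulting $K\times m$ grid contains at most one point in expectation.

An increasing subsequence lies on one of at most $2^{K+m}$ monotone paths of boxes. The number $N$ of points on a fixed path satisfies $\mathbb Ee^N\le e^{(e-1)(K+m)}$. By Jensen's inequality, the expected maximum over paths is at most $3(K+m)\le3S_1+6$. $\blacksquare$

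## B Proof of the guarantee for expert advice

**Proof of Lemma 9.** Fix a round and drop the index $t$. Let $c_j=\ln(1+2\eta_j\delta_j)/(2\eta_j)$, and write the increment of $V_j$ as $c_1+\dots+c_j+Z_j$. Then $Z_P=0$ and
$$\exp(\eta_jZ_{j-1})=\mathbb E\big[\exp(\eta_j(c_j+Z_j))\mid e_{<j}\big],$$
where the expectation is over the algorithm's draw.

Put $\Gamma_j=\mathbb E[\ell(y_j)-\ell(y_P)\mid e_{\le j}]$. We show by downward induction that $\exp(2\eta_jZ_j)\le1+2\eta_j\Gamma_j$. This holds for $j=P$. If it holds for $j$, then
$$\exp(\eta_j(c_j+Z_j))\le\sqrt{(1+2\eta_j\delta_j)(1+2\eta_j\Gamma_j)}\le1+\eta_j(\delta_j+\Gamma_j).$$
Averaging over $e_j$ and using $\eta_j=2\eta_{j-1}$ gives the claim for $j-1$. In particular $Z_0\le\Gamma_0$. Since $V_0^0=0$, summing over rounds yields
$$V_0^T\le\sum_t\big(\ell_t(e_0(t))-\bar\ell_t\big).$$

For any fixed path, $V_0^T\ge V_P^T-\sum_j\eta_j^{-1}\ln(1/\pi(e_j))$. Since $|2\eta_j\delta_j|\le1/2$, we also have $c_j\ge\delta_j-2\eta_j\delta_j^2$. Therefore
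$$\sum_t\big(\bar\ell_t-\ell_t(y_{P,t})\big)\le\sum_j\Big[\frac1{\eta_j}\ln\frac1{\pi(e_j)}+2\eta_j\sum_t\delta_{j,t}^2\Big].$$

Let $v_j=|e_j(t)-e_{j-1}(t)|$ and $\bar v_j=\min(v_j,1/(4\eta_j))$. Then $|\delta_j|\le\bar v_j$ and $|y_P-e_P(t)|\le\sum_j(v_j-\bar v_j)$. It remains to check that
$$2\eta_j\bar v_j^2+v_j-\bar v_j\le\varphi_{\eta_j}(v_j).$$
This is an equality if $\bar v_j=v_j$. Otherwise the left side is $v_j-1/(8\eta_j)$, which is at most $v_j$ and at most $2\eta_jv_j^2$. $\blacksquare$

## C Proofs of the lower bounds

**Proof of Theorem 4.** We run the binary search construction of [Bla25] along a staircase. Part (ii) steers the search by the samples, as in [BY20].

Take a staircase of value at least $\frac89U_d$. Scale down each $a_i$ so that its load becomes $dm_i$, where $m_i=\min(d,n_i)/(2d)\le1/2$.

Maintain an interval for each coordinate $j\in[d]$, initially $(0,1)$. In epoch $i$, let $\lambda_i$ be uniform on the $d$ current midpoints, and play $\mu'_t=\mu_t(a_i)\lambda_i$. At the end of the epoch, a bit $\omega_{ij}$ selects the left half of interval $j$ if it equals 1, and the right half otherwise. Rounds outside the epochs are idle.

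The kernel $\kappa=\sum_ia_i\lambda_i+(1-\sum_ia_i)\lambda_1$ shows that $\boldsymbol\mu'$ is always a reduction of $\boldsymbol\mu$. Let $f^\star$ have the final midpoints as thresholds. It takes the value $\omega_{ij}$ at the $j$-th midpoint of epoch $i$.

Let $N_{ij}$ count the visits to that point during the epoch. It is a sum of independent indicators with total mean $m_i$, so
$$\tfrac34m_i\le1-e^{-m_i}\le\mathbb P(N_{ij}\ge1)\le\tfrac12.$$

(i) Draw the bits independently and uniformly in advance. At the first visit, $\omega_{ij}$ is independent of everything the learner has seen, including $\mu'_1,\ldots,\mu'_t$. The expected loss is thus at least $\frac38\sum_idm_i\ge U_d/6$. Some fixed choice of the bits attains this bound.

(ii) Set $\omega_{ij}=\mathbb 1[N_{ij}\ge1]$. The deviation of $f^\star$ is $\sum_{i,j}\omega_{ij}(N_{ij}-m_i)$, whose mean is at least $\frac12\sum_idm_i\ge U_d/6$.

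For a class of infinite Littlestone dimension, replace the midpoints by the nodes of a shattered tree of depth $K$. $\blacksquare$

**Proof of Proposition 7.** *Oblivious adversaries.* We may assume $1\le d\le T$. Apply Lemma 15 with $\nu=\mu_{[T]}$ and $\gamma=0$. Apply Lemma 14, with $\theta=1$ and $\theta=-1/2$, to all disagreement sets of the net on each of the intervals $(0,n]$ and $(n,T]$.

With probability $1-O(T^{-2})$, the following then holds for all $f,g$ that agree on the first $n$ rounds. The set $E=\{f^\circ\ne g^\circ\}$ is visited at most $8d$ times in those rounds, so $\mu_{(0,n]}(E)\lesssim d\ln T$. Hence $\mu_{(n,T]}(E)\lesssim nd\ln T$, and $f,g$ disagree on $O(nd\ln T)$ rounds.

After round $n$, run exponential weights on one function per labeling of the observed instances. There are at most $(n+1)^d$ such functions, so the regret is $O(\sqrt{dT\ln T}+nd\ln T)$.

*Adaptive adversaries.* For $p\in[n^2]$, take a bit $y_p$ and a pad $\xi_p\in\{0,1\}^{p-1}$. Define the point
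$$z_p=(p,\ \xi_1,\ldots,\xi_{p-1},\ \xi_p\oplus y_{<p}).$$
The class consists of the indicators of $\{z_p:y_p=1\}$, over all choices of $(y,\xi)$.

Three shattered points would have distinct positions $p_1<p_2<p_3$. Consider a function equal to 1 on the last two. The third point determines its pads $\xi_{\le p_2}$, and the second then determines its bits $y_{<p_2}$. Its value on the first point is therefore forced. So the VC dimension is at most 2.

The adversary maintains a prefix of $(y,\xi)$, initially empty. In each of the first $n$ rounds, it draws a fresh uniform extension by $n$ positions. It puts mass $1/(2n)$ on each new point and uses the zero loss. It keeps the extension if the round is idle, and discards it otherwise. Afterwards it presents the retained points in order with losses $|\cdot-y_p|$, and leaves the remaining rounds idle. This obeys the constraint, and some function in the class has zero loss.

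A point seen in the first phase comes from a discarded extension. Its last coordinate is masked by a pad that the learner never sees again. Everything else seen before the prediction at $z_p$ depends on the retained bits only through $y_{<p}$. Thus $y_p$ is conditionally uniform. On average $n^2/2$ points are retained, so the expected regret is $n^2/4$. $\blacksquare$

## D Technical lemmas

The first lemma is the standard exponential supermartingale bound.

**Lemma 14.** *Let $A_t$ be determined by $\mathcal H_{t-1}$, and put $N=\sum_t\mathbb 1[x_t\in A_t]$ and $M=\sum_t\mu_t(A_t)$. For $|\theta|\le1$ and $\lambda>0$,*
$$\mathbb P\big(\theta(N-M)>\theta^2M+\lambda\big)\le e^{-\lambda}.$$

**Proof.** Since $e^\theta-1\le\theta+\theta^2$, successive conditioning gives $\mathbb E\exp(\theta N-(\theta+\theta^2)M)\le1$. Apply Markov's inequality. $\blacksquare$

The second is a version of the covering step of [HRS24]. We prove it by the double sampling argument of [VC71].

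**Lemma 15.** *Let $T\ge4$, let $d\le T$ be a covering dimension at scale $\gamma$, and let $\|\nu\|\le T^2$. There is a map $f\mapsto f^\circ$ from $\mathcal F$ into a subset of size at most $T^{14d}$ such that the sets $X_f=\{|f-f^\circ|>5\gamma\}$ have the following properties.*

*(i) $\nu(X_f)\le T^{-2}$ for every $f$.*

*(ii) Suppose that predictable sets $B_t$ satisfy $\mu_t(\cdot\cap B_t)\le\nu$. With probability at least $1-T^{-4}$, every $f$ has fewer than $4d$ rounds with $x_t\in B_t\cap X_f$.*

**Proof.** Assume $\nu\ne0$, and put $m=4d\le T^2$ and $M=T^{13}$. Draw $M+m$ independent points from $\nu/\|\nu\|$. Let $f^\circ$ approximate $f$ in a smallest $\gamma$-cover on the first $M$ points. Let $\mathcal B=\bigcup_fX_f^m\subseteq\mathcal X^m$.

Take a smallest $\gamma$-cover $\mathcal C$ on all $M+m$ points, chosen without regard to their order. Suppose the last $m$ points lie in some $X_f$. Then the representatives of $f$ and $f^\circ$ in $\mathcal C$ differ by more than $3\gamma$ at exactly these $m$ positions. Pairs from $\mathcal C$ define at most $T^{28d}=T^{7m}$ sets of positions. By exchangeability, this event has probability at most
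$$T^{7m}\Big/\binom{M+m}m\le T^{7m}(m/M)^m\le T^{-4m}.$$
We can therefore fix the first $M$ points so that $\nu^{\otimes m}(\mathcal B)\le T^{-2m}$. Claim (i) follows from $X_f^m\subseteq\mathcal B$.

For (ii), fix $t_1<\dots<t_m$. Integrate out $x_{t_m},\ldots,x_{t_1}$ in this order. The probability that $x_{t_i}\in B_{t_i}$ for all $i$ and that the tuple lies in $\mathcal B$ is then at most $\nu^{\otimes m}(\mathcal B)$. A union bound over at most $T^m$ tuples gives failure probability at most $T^{-m}\le T^{-4}$. $\blacksquare$
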